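# One Affine Lower Bound is Enough for Convex MDPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zahavy, O'Donoghue, Desjardins and Singh showed that a convex MDP can be solved by a game between a policy player and a cost player, with error at most the sum of their average regrets. We prove this theorem at full strength from a single affine lower bound on the objective. The proof needs no minimax theorem, no biconjugation theorem and no convexity of the set of costs. We also give a short, complete proof that the policy player can attain the regret and sample complexity stated in their paper. This part requires a change to the player, because their version of UCRL2 has constant average regret on a two-state MDP. For the modified player, the dependence of the sample complexity on the failure probability improves from $1/\delta^2$ to $\log(1/\delta)$.

## 1 Introduction

A reinforcement learning (RL) agent is usually scored by a linear function of its state-action occupancy measure. Goals such as imitation and exploration call for a convex function $f$ instead. With $\mathcal K$ the set of occupancy measures, the two problems are

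$$\text{RL:}\quad \max_{d\in\mathcal K}\ r\cdot d, \qquad\qquad \text{Convex MDP:}\quad f^{\mathrm{OPT}}=\inf_{d\in\mathcal K} f(d).$$

Zahavy et al. [1] reduce the second problem to the first, using the Fenchel game of Abernethy and Wang [2]. Their main theorem bounds the error of the averaged policy by the regrets of two players. Our proof rests on one observation:

> *The cost player builds an affine function below $f$, and the two regrets add up to the gap between its minimum and the value of the averaged policy.*

**Firstly**, we use this observation to prove the main theorem [1, Theorem 1] for the same algorithm, with the same constants, for arbitrary players (Section 3). Adding two regrets is a classical step [4], and we keep it. The simplification is that the duality theory built around this step in [1, 2, 3] can be removed.

**Secondly**, we simplify the longer part of the argument, which supplies a low-regret policy player when the dynamics are unknown (Section 4). In [1] this is a sketch that defers to the analysis of UCRL2 [7]. Here it follows from one elementary lemma, applied twice.

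**Finally**, we show that two of the ingredients we dropped can fail (Section 5). The set of gradients need not be convex, and Lemmas 3 and 4 of [1] are false for the UCRL2 variant specified there. We therefore prove the bounds of those two lemmas for a modified player. The main theorem needs no modification.

| Step | Argument in [1] | This paper |
|---|---|---|
| From $f$ to the game | Biconjugation, $f^{**}=f$ | A supporting hyperplane |
| Value of the game | Convex cost set and minimax theorem | Not needed |
| Averaging | Equilibrium theorem of [2] | One affine lower bound |
| Policy regret | Analysis of UCRL2 | Lemma 1, used twice |
| Sample complexity | Markov's inequality | Direct substitution |

*Table 1: Ingredients of the two arguments.*

## 2 Reinforcement Learning Preliminaries

The MDP has $S$ states and $A$ actions. Taking action $a$ in state $s$ leads to a next state drawn from $P_{s,a}$. For both the discounted and the average reward criterion, the occupancy measures form a polytope $\mathcal K$ [15]. Section 3 uses nothing else about MDPs, so it covers both criteria. Sections 4 and 5 concern average reward, as do Lemmas 3 and 4 of [1].

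**Definition 1 (Average reward polytope).** In the average reward case, $\mathcal K$ consists of the probability vectors $d$ on state-action pairs that conserve flow:

$$\sum_{s,a} d(s,a)\,\big(P_{s,a}\cdot h-h(s)\big)=0\qquad\text{for all } h\in\mathbb R^S. \tag{1}$$

From any initial distribution, the occupancy measure of a deterministic stationary policy $\pi$ lies in $\mathcal K$ and is supported on the pairs $(s,\pi(s))$. An average of occupancy measures is realized by drawing one of the policies uniformly and following it forever.

**Definition 2 (Diameter).** The diameter $D$ is the least number, taken to be at least $1$, such that each state can be reached from each other state in expected time at most $D$ under some policy.

## 3 A Direct Analysis of the Meta-Algorithm

Let $f$ be convex and finite on $\mathcal K$. It may be given on a larger domain, in which case conjugates and subgradients refer to that domain. Put

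$$f^*(\lambda)=\sup_x\,\big(\lambda\cdot x-f(x)\big),\qquad \mathcal L(d,\lambda)=\lambda\cdot d-f^*(\lambda).$$

**Remark 1.** By definition, $\mathcal L(\cdot,\lambda)$ is the highest affine function with slope $\lambda$ that lies below $f$. It touches $f$ at $d$ exactly when $\lambda$ is a subgradient at $d$.

In [1], the cost set $\Lambda$ is the closure of the set of subgradients at points of $\mathcal K$. We allow any set $\Lambda$ that contains a subgradient at each relative interior point of $\mathcal K$. The choice in [1] qualifies whether $f$ is given on $\mathcal K$ or on a neighbourhood of it, since a convex function has a subgradient at every relative interior point of its domain [16, Theorem 23.4].

> **Algorithm 1 (meta-algorithm of [1]).** In rounds $k=1,\dots,K$, the cost player chooses $\lambda^k\in\Lambda$ with $f^*(\lambda^k)$ finite. The policy player receives the reward $-\lambda^k$ and returns $d^k\in\mathcal K$. The outputs are $\bar d=\frac1K\sum_k d^k$ and $\bar\lambda=\frac1K\sum_k\lambda^k$.

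With $v=\frac1K\sum_k\mathcal L(d^k,\lambda^k)$, the average regrets of the two players are

$$\bar R^\pi_K=v-\min_{d\in\mathcal K}\frac1K\sum_k\mathcal L(d,\lambda^k),\qquad \bar R^\lambda_K=\sup_{\lambda\in\Lambda}\frac1K\sum_k\mathcal L(d^k,\lambda)-v .$$

**Theorem 1 (Theorem 1 of [1]).** *If $\bar R^\pi_K\le\epsilon_K$ and $\bar R^\lambda_K\le\delta_K$, then*

$$\min_{d\in\mathcal K}\mathcal L(d,\bar\lambda)\ \ge\ f^{\mathrm{OPT}}-\epsilon_K-\delta_K,\qquad \sup_{\lambda\in\Lambda}\mathcal L(\bar d,\lambda)\ \le\ f^{\mathrm{OPT}}+\epsilon_K+\delta_K .$$

*If $f$ is lower semicontinuous, as the identity $f=f^{**}$ in [1] requires, then also $f(\bar d)\le f^{\mathrm{OPT}}+\epsilon_K+\delta_K$.*

*Proof.* The function $m=\frac1K\sum_k\mathcal L(\cdot,\lambda^k)$ is affine, has slope $\bar\lambda$ and lies below $f$. Hence $m\le\mathcal L(\cdot,\bar\lambda)\le f$ by Remark 1. Write $U=\sup_{\lambda\in\Lambda}\mathcal L(\bar d,\lambda)$. Since $\mathcal L$ is affine in $d$, the two regrets sum to $U-\min_{\mathcal K}m$. Therefore

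$$U-\epsilon_K-\delta_K\ \le\ \min_{\mathcal K} m\ \le\ \min_{\mathcal K}\mathcal L(\cdot,\bar\lambda)\ \le\ f^{\mathrm{OPT}}. \tag{2}$$

If $\Lambda$ contains a subgradient at $\bar d$, then $U=f(\bar d)\ge f^{\mathrm{OPT}}$, and (2) gives all three claims.

Otherwise, as happens for negative entropy on the boundary, fix a relative interior point $c$ of $\mathcal K$. For $0<t<1$, the point $x_t=(1-t)\bar d+tc$ is in the relative interior and has a subgradient $\mu\in\Lambda$. So

$$f^{\mathrm{OPT}}\le f(x_t)=\mathcal L(x_t,\mu)\le(1-t)U+tf(c).$$

Letting $t\to0$ gives $U\ge f^{\mathrm{OPT}}$, and $U\ge f(\bar d)$ if $f$ is lower semicontinuous. Again (2) gives the claims. ∎

The proof applies to each run separately. For randomized players, the conclusions hold on any event on which the regret bounds hold.

## 4 A Policy Player for Convex MDPs

We now take the setting of [1, Lemmas 3 and 4]. The dynamics and the finite diameter $D$ are unknown. In round $k$ the player is shown an arbitrary reward $r_k=-\lambda^k$ with entries in $[-1,1]$. It returns a policy and takes one step in the environment, without resets.

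Our player returns an optimistic policy for $r_k$. It chooses its step by an optimistic policy for a different reward, namely its own uncertainty.

### 4.1 Optimistic Planning

Fix $\delta\in(0,1)$ and set

$$\beta=2\log\big(2^{S+1}SAK/\delta\big),\qquad \gamma=1-1/K .$$

Let $n_k(s,a)$ be the number of visits to $(s,a)$ before round $k$, rounded down to a power of two, or $0$ if there were none. Define the width

$$b_k(s,a)=\sqrt{\beta/\max\{1,n_k(s,a)\}} .$$

The confidence set $C_k(s,a)$ consists of the distributions within total variation distance $b_k(s,a)/2$ of the empirical distribution of the first $n_k(s,a)$ transitions from $(s,a)$. For an unvisited pair it contains all distributions. Thus any two members of $C_k(s,a)$ are within distance $b_k(s,a)$, and $b_k\ge1-\gamma$. We call round $k$ *valid* if $P_{s,a}\in C_k(s,a)$ for all $(s,a)$.

For a reward $r\ge0$, the equation

$$V(s)=\max_a\Big[r(s,a)+\gamma\max_{p\in C_k(s,a)}p\cdot V\Big] \tag{3}$$

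has a unique solution, because its right side is a $\gamma$-contraction in the maximum norm. Let $\mathrm{Plan}_k(r)$ be a deterministic policy attaining the outer maximum.

**Lemma 1 (Optimistic planning).** *In a valid round, let $r\ge0$ and $\pi=\mathrm{Plan}_k(r)$. Define*

$$\rho=(1-\gamma)\max V,\qquad h=\max V-V,\qquad e(s,a)=\rho-r(s,a)+P_{s,a}\cdot h-h(s).$$

*Then*

$$0\le\rho\le\max r,\qquad 0\le h\le D\rho,\qquad e\ge0,\qquad e(s,\pi(s))\le 2D\rho\, b_k(s,\pi(s))\ \text{ for all } s .$$

The proof is in Appendix A. What matters is that the bound on $h$ is proportional to $\rho$, so exploration does not cost a second factor of $D$.

### 4.2 Non-Stationary Rewards

> **Algorithm 2 (policy player).** In round $k$, at state $s_k$:
> 1. Return the policy $\mathrm{Plan}_k\big((1+r_k)/2\big)$. Its occupancy measure is $d^k$.
> 2. Take the action $a_k$ that $\mathrm{Plan}_k(b_k)$ prescribes at $s_k$, and observe $s_{k+1}$.

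Let $\Delta_k=\max_{d\in\mathcal K}r_k\cdot d-r_k\cdot d^k$ be the suboptimality of the returned policy.

**Lemma 2 (Non-stationary regret).** *With probability at least $1-\delta$, simultaneously for all reward sequences with entries in $[-1,1]$, Algorithm 2 satisfies*

$$\bar R^\pi_K\ \le\ \frac1K\sum_{k=1}^K\Delta_k\ \le\ 40D\sqrt{SA\beta/K}.$$

For $K\ge\max\{A,2\}$ we have $\beta=O(S\log(K/\delta))$. This gives the rate $O\big(DS\sqrt{A\log(K/\delta)/K}\big)$ of [1, Lemma 3], which is trivial for $2\le K<A$.

**Lemma 3 (Sample complexity).** *Let $f$ be convex and lower semicontinuous, with $\Lambda\subseteq[-1,1]^{SA}$, and let $\epsilon\in(0,1]$. Run Algorithm 1 with Algorithm 2 as the policy player and an oracle cost player with $\bar R^\lambda_K\le c_0/\sqrt K$, where $c_0$ is a constant. Then $f(\bar d)-f^{\mathrm{OPT}}\le\epsilon$ with probability at least $1-\delta$ after*

$$K=O\left(\frac{D^2SA}{\epsilon^2}\Big(S+\log\frac{2DSA}{\epsilon\delta}\Big)\right)$$

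*steps.*

Both lemmas are proved in Appendix B. The bound stated in [1, Lemma 4] is $O\big(\frac{D^2S^2A}{\delta^2\epsilon^2}\log\frac{2DSA}{\delta\epsilon}\big)$, and a logarithmic dependence on $1/\delta$ is conjectured there.

## 5 Examples

### 5.1 A Non-Convex Cost Set

Take one state, two actions and $f(d)=(d_1^4+d_2^4)/4$ on $\mathbb R^2$. Then $\mathcal K=\{(t,1-t):0\le t\le1\}$, and the gradients over $\mathcal K$ form the closed curve

$$\Lambda=\{(t^3,(1-t)^3):0\le t\le1\}.$$

This curve contains $(1,0)$ and $(0,1)$ but not their midpoint. Setting $f=+\infty$ outside $\mathcal K$ would give $\Lambda=\mathbb R^2$, which is convex but violates the boundedness assumed in [1, Section 4]. Theorem 1 applies under either convention.

### 5.2 UCRL2 with Episodes of Length One

The policy player specified in the appendix of [1] runs extended value iteration in every round:

$$u_0=0,\qquad u_{i+1}(s)=\max_a\Big[r_k(s,a)+\max_{p\in C(s,a)}p\cdot u_i\Big].$$

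It returns the greedy policy and follows that policy for one step. We use two properties of UCRL2's confidence sets $C(s,a)$: each contains a distribution of full support, and that of an unvisited pair contains all distributions.

Take two states and two deterministic actions, *stay* and *move*, where *move* switches the state. Then $D=1$. For a state $x\in\{1,2\}$, with $x'$ the other state, define

$$r^x(x,\text{move})=1,\qquad r^x(x',\text{move})=-\tfrac12,\qquad r^x(\cdot,\text{stay})=0 .$$

Start in state $1$ and present the rewards $r^1,r^2,r^1,r^2,\dots$

**The regret is $1/4$ in every round.** Suppose the agent is at $x$, the reward is $r^x$, and *stay* has never been tried. Suppose also that $|u_i(1)-u_i(2)|\le1$, which holds for $i=0$, and put $M=\max u_i$.

- At either state, *stay* has value $M$.
- At $x'$, *move* has value at most $M-\frac12$.
- At $x$, *move* has value in $(M,M+1]$, because $p\cdot u_i>M-1$ for $p$ of full support.

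Hence $|u_{i+1}(1)-u_{i+1}(2)|\le1$. By induction, the unique greedy policy at every iteration moves at $x$ and stays at $x'$. The agent therefore moves, and the same situation recurs in the next round with the states exchanged. Every returned policy has average reward $0$, whereas always moving has average reward $\frac14$. This contradicts [1, Lemma 3].

**The averaged policy does not approach the optimum.** Let $f(d)=\max\{-r^1\cdot d,\,-r^2\cdot d\}$ on $\mathbb R^4$. Then $\Lambda$ is the segment from $-r^1$ to $-r^2$, and $f^*=0$ on it. Each $d^k$ above is supported on a *stay* pair, so $\mathcal L(d^k,\cdot)=0$ on $\Lambda$.

Consider the cost player that alternates between $-r^1$ and $-r^2$ while all its past losses vanish identically, and otherwise switches to online gradient descent [17]. Its average regret is $O(1/\sqrt K)$ against every opponent, and it produces the run above. Yet $f(\bar d)=0$ for every $K$, while always moving shows that $f^{\mathrm{OPT}}\le-\frac14$. This contradicts [1, Lemma 4].

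The returned policies rely on an action that the agent never tries. Step 2 of Algorithm 2 prevents this.

## 6 Discussion

We derived the main theorem of [1] from one affine lower bound, and obtained a sample efficient policy player from one planning lemma.

Theorem 1 is due to Abernethy and Wang [2] and was brought to convex MDPs in [1]. The closest proofs we know are those in [2] and in the later account by Wang, Abernethy and Levy [3], which also sets up the game through biconjugation and convexity of the gradient space. Cancelling the realized payoff between two regret bounds goes back to Freund and Schapire [4]. Averaged affine lower bounds are the accuracy certificates of Nemirovski, Onn and Rothblum [5], which Cox, Juditsky and Nemirovski [6] applied to Fenchel-type representations. Section 3 contributes only the observation that these devices give the whole theorem without the other ingredients.

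The policy player also uses known ideas. Confidence sets, optimism and updates at doubling times come from Jaksch, Ortner and Auer [7]. Bounding the span of the bias by the gain times the diameter is due to Bartlett and Tewari [8]. Discounting is a standard proxy for average reward, as in Wei et al. [9]. Using uncertainty as the reward is standard in reward-free exploration [10, 11].

Closest to Section 4 are two works on identifying a policy from one trajectory. Tuynman, Degenne and Kaufmann [12] discuss why collecting high reward need not yield a policy of high gain. For one fixed reward they obtain $\tilde O(SAD^2/\epsilon^2+S^2AD^3)$ samples by combining diameter estimation, a sample collection routine and a generative model algorithm. T. Wang [13] explores with inverse-count rewards and discounted values normalized by a gain estimate, without knowing $D$. Algorithm 2 explores in the same spirit. Our aim was a short proof that covers every reward sequence.

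As in [1, Lemma 4], our cost player is an oracle with access to the true occupancy measures, and the guarantee concerns the returned mixture of policies. Cheung [14] studies the different problem of optimizing the agent's own trajectory, and controls policy switches with a gradient threshold.

## References

1. T. Zahavy, B. O'Donoghue, G. Desjardins, S. Singh. Reward is enough for convex MDPs. NeurIPS, 2021. arXiv:2106.00661.
2. J. Abernethy, J.-K. Wang. On Frank-Wolfe and equilibrium computation. NeurIPS, 2017.
3. J.-K. Wang, J. Abernethy, K. Y. Levy. No-regret dynamics in the Fenchel game: a unified framework for algorithmic convex optimization. arXiv:2111.11309.
4. Y. Freund, R. Schapire. Adaptive game playing using multiplicative weights. Games and Economic Behavior, 1999.
5. A. Nemirovski, S. Onn, U. Rothblum. Accuracy certificates for computational problems with convex structure. Mathematics of Operations Research, 2010.
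6. B. Cox, A. Juditsky, A. Nemirovski. Dual subgradient algorithms for large-scale nonsmooth learning problems. arXiv:1302.2349.
7. T. Jaksch, R. Ortner, P. Auer. Near-optimal regret bounds for reinforcement learning. JMLR, 2010.
8. P. Bartlett, A. Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. UAI, 2009.
9. C.-Y. Wei, M. Jafarnia-Jahromi, H. Luo, H. Sharma, R. Jain. Model-free reinforcement learning in infinite-horizon average-reward Markov decision processes. ICML, 2020.
10. R. Wang, S. Du, L. Yang, R. Salakhutdinov. On reward-free reinforcement learning with linear function approximation. NeurIPS, 2020.
11. E. Kaufmann, P. Ménard, O. Darwiche Domingues, A. Jonsson, E. Leurent, M. Valko. Adaptive reward-free exploration. ALT, 2021.
12. A. Tuynman, R. Degenne, E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. arXiv:2405.17108.
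13. T. Wang. Average-reward policy identification from a single continuing trajectory. arXiv:2610.20486.
14. W. C. Cheung. Exploration-exploitation trade-off in reinforcement learning on online Markov decision processes with global concave rewards. arXiv:1905.06466.
15. M. Puterman. *Markov Decision Processes*. Wiley, 1994.
16. R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
17. M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
18. W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.

## A Proof of Lemma 1

Iterating (3) from zero gives $0\le V\le\max r/(1-\gamma)$, so $0\le\rho\le\max r$. In terms of $h\ge0$, equation (3) reads

$$h(s)=\min_a\ \min_{p\in C_k(s,a)}\big[\rho-r(s,a)+\gamma\,p\cdot h\big]. \tag{4}$$

Choosing $p=P_{s,a}$ and using $\gamma\le1$ gives $e\ge0$.

In particular, $h(s)\le\rho+P_{s,a}\cdot h$ for every action. So $h(s_t)+\rho t$ is a submartingale under every policy. Start at $s_0=s$ and follow a policy that reaches a zero of $h$ at a time $\tau$ with $\mathbb E\tau\le D$. Then $h(s)\le\mathbb E\,h(s_{t\wedge\tau})+\rho D$ for all $t$. Letting $t\to\infty$ gives $h(s)\le D\rho$.

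Finally, let $a=\pi(s)$ and let $p$ attain the minimum in (4). Since $0\le h\le D\rho$,

$$e(s,a)=(P_{s,a}-p)\cdot h+(1-\gamma)\,p\cdot h\ \le\ D\rho\,\big(b_k(s,a)+1-\gamma\big)\ \le\ 2D\rho\,b_k(s,a).\qquad∎$$

## B Sample Complexity Proofs

We use the Hoeffding–Azuma inequality [18] in the following form. If $X_1,\dots,X_n$ are martingale differences, each lying in a fixed interval of length $1$, then

$$\Pr\Big(\sum_i X_i>\tfrac12\sqrt{\beta n}\Big)\le e^{-\beta/2}. \tag{5}$$

*Proof of Lemma 2.* The first inequality holds because $\bar R^\pi_K=\max_{d\in\mathcal K}\frac1K\sum_k r_k\cdot(d-d^k)$.

**All rounds are valid.** Regard the successive transitions from each pair as an i.i.d. sequence drawn in advance. For each pair, each $n\le K$ and each set of states, apply (5) to the centered indicators that the first $n$ transitions land in the set. By a union bound, all rounds are valid except with probability $2^SSAKe^{-\beta/2}=\delta/2$.

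**One round.** In a valid round, let $g_k$ and $h_k$ be the $\rho$ and $h$ of Lemma 1 for the reward $b_k$. Put

$$w_k=\frac{h_k}{1+2Dg_k}\in\big[0,\tfrac12\big]^S .$$

In an invalid round put $w_k=0$.

For any reward $r$ in Lemma 1 and any $d\in\mathcal K$, identity (1) gives $\rho-d\cdot r=d\cdot e\ge0$. For $r=b_k$, this yields $d^k\cdot b_k\le g_k$. For $r=(1+r_k)/2$, where $\rho\le1$, it yields

$$\tfrac12\Delta_k\ \le\ \rho-d^k\cdot r\ =\ d^k\cdot e\ \le\ 2D\,d^k\cdot b_k\ \le\ 2Dg_k .$$

Also $\frac12\Delta_k\le1$, and $\min\{1,x\}\le 2x/(1+x)$ for $x\ge0$. Hence

$$\frac{\Delta_k}{8D}\ \le\ \frac{g_k}{1+2Dg_k}\ \le\ b_k(s_k,a_k)+w_k(s_k)-P_{s_k,a_k}\cdot w_k . \tag{6}$$

The second inequality is the last bound of Lemma 1, for the reward $b_k$ at the state $s_k$, rearranged and divided by $1+2Dg_k$.

**Summing over rounds.** The right sides of (6) sum to

$$\sum_k b_k(s_k,a_k)+\sum_k\big[w_k(s_k)-w_k(s_{k+1})\big]+\sum_k\big[w_k(s_{k+1})-P_{s_k,a_k}\cdot w_k\big].$$

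Let $N(s,a)$ be the final visit counts. By Cauchy–Schwarz, $\sum_{s,a}\sqrt{N(s,a)}\le\sqrt{SAK}$.

- At the $j$-th visit to a pair we have $\max\{1,n_k\}\ge j/2$. So the first sum is at most $\sum_{s,a}\sum_{j\le N(s,a)}\sqrt{2\beta/j}\le2\sqrt{2\beta SAK}$.
- When all rounds are valid, $w_k$ changes only after a count reaches a power of two. A pair with $N\ge1$ visits causes at most $1+\log_2N\le2\sqrt N$ changes. Between changes, the second sum telescopes to at most $\frac12$. In total it is at most $\frac12+\sqrt{SAK}$.
- Both $w_k$ and $a_k$ are determined before $s_{k+1}$ is drawn. So the terms of the third sum are martingale differences in $[-\frac12,\frac12]$. By (5), the sum is at most $\frac12\sqrt{\beta K}$, except with probability $e^{-\beta/2}\le\delta/2$.

Since $\beta\ge1$, the three bounds total at most $(2\sqrt2+2)\sqrt{\beta SAK}\le5\sqrt{\beta SAK}$. By (6), with probability at least $1-\delta$,

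$$\sum_k\Delta_k\le40D\sqrt{\beta SAK}.$$

Neither the trajectory nor the two exceptional events depend on the rewards $r_k$, so the bound holds for all reward sequences at once. ∎

*Proof of Lemma 3.* On the event of Lemma 2, Theorem 1 gives

$$f(\bar d)-f^{\mathrm{OPT}}\ \le\ \frac{c_0+40D\sqrt{SA\beta}}{\sqrt K}.$$

Put $B=S+\log\frac{2DSA}{\epsilon\delta}$ and $K=\lceil cD^2SAB/\epsilon^2\rceil$ with $c\ge1$. Then $\beta=O(B+\log c)$, so the right side is $O\big(\epsilon\,(c_0+\sqrt{1+\log c})/\sqrt c\big)$. This is at most $\epsilon$ for a large enough constant $c$ that depends only on $c_0$. ∎
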